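# Reconstructing Test Labels from Honest-Looking Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modeler who learns the loss of a chosen prediction vector on $N$ hidden labels can recover all of them, but the attacks designed for this purpose submit vectors that are easy to recognize. We ask whether inspecting submissions is a defense, and show that it is not. For every linearly-decomposable loss, we move any honest prediction vector by an exponentially small amount, in a way that is within total variation distance $2^{-N}$ of independent uniform noise. One noisy score, accurate to $(1+o(1))N\log_2N$ bits, then reveals every label in polynomial time. No cryptographic assumption is used. Known efficient decoders for honestly random vectors need $N^{2-o(1)}$ bits, and our bound is optimal, including its leading constant, among decoders that begin by rounding a multiple of the score. Our main tool is an efficient sampler of nearly Haar-random lattices together with a basis whose largest Gram–Schmidt norm is optimal up to a factor $1+o(1)$.

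## 1 Introduction

Suppose that a curator holds the labels of a test set and reports the loss of each prediction vector submitted to it. Aggarwal et al. [2021b] showed that one such report, even a noisy one, can determine all the labels. A curator who knows this has an obvious response, which is to examine each submission before scoring it. The attack vectors are built from powers of two or logarithms of primes, and no training procedure resembles them. Aggarwal et al. make their attack look benign by embedding it in a neural network. That network still outputs the attack vector, so running it exposes the attack.

In this paper, we ask whether an efficient attack can pass *every* inspection. The curator may know the labels, the distribution of honest submissions and the attack algorithm, and may compute without limit. The submitted vector must then be distributed essentially like an honest one, and recovering the labels becomes a subset-sum problem with random weights. We show that the modeler can generate these weights together with a trapdoor, without noticeably changing their distribution.

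**Overview of Our Results and Techniques.** We measure the accuracy of a score with error at most $\tau$ by its number of bits, $\log_2(1/\tau)$. When the loss has bounded range, any single-query attack needs $N-O(1)$ bits, since it must separate $2^N$ values. We prove the following.

- One statistically undetectable query and $N\log_2N+O(N\log\log N)$ bits suffice to recover every labeling in polynomial time, under adversarial noise (Theorem 2 and Corollary 1).
- If only about the last $\phi$ bits of each fixed-point prediction may change, where $2\log_2N\le\phi\le N$, then $(1+o(1))N\log_2N/\phi$ queries suffice (Theorem 4).
- The attack extends to multiclass cross-entropy, and to submitted models whose weights the curator inspects (Section 4).
- An undetectable attack whose decoder begins by rounding a multiple of the score needs $N\log_2N-O(N)$ bits (Theorem 5).

The construction has two stages. We first build a random lattice one dimension at a time, planting a short vector at each step (Theorem 3). We then use the resulting basis to sample $N$ nearly orthogonal lattice vectors in dimension $N+1$, and complete them to a second basis. The coordinates of the completing vector are nearly uniform modulo 1, and they become the low-order digits of the predictions. The first basis is the decoding key.

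**Defenses.** Our results say that an audit of submissions cannot replace a limit on the information in the scores. Coarse scores combined with a query budget, or differential privacy [Dwork et al., 2006], remain effective. The results are asymptotic, and the single-query attack needs far more than double precision.

**Related Work.** Label inference from log-loss was introduced by Whitehill [2018] and developed by Aggarwal et al. [2021a, 2021b], without a guarantee against detection. An attacker can also submit an honestly random vector and apply lattice reduction to the score. The known polynomial-time guarantees for this approach need $N^{2-o(1)}$ bits [Lagarias and Odlyzko, 1985; Frieze, 1986; Gamarnik and Zadik, 2018; Joux and Węgrzycki, 2024].

Our notion of undetectability comes from work on backdoors [Goldwasser et al., 2022]. In particular, Bogdanov et al. [2026] use a second-moment argument to hide one near-kernel vector in a Gaussian matrix. Their key produces collisions, while ours inverts the map.

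Knapsack trapdoors go back to Merkle and Hellman [1978], whose weights are far from uniform. Statistically hidden trapdoors are known for $q$-ary lattices, with quality optimal up to constant factors for suitable parameters [Ajtai, 1999; Alwen and Peikert, 2009; Micciancio and Peikert, 2012]. Lyubashevsky et al. [2010] build encryption from subset sums with $\Theta(N\log N)$-bit weights. We expect that combining these two lines of work would give a version of our Theorem 1 with a larger leading constant, though we have not seen one stated.

The closest precedent for Theorem 3 is due to Kim and Venkatesh [2016]. Their result implies, under the Riemann hypothesis, that a random Siegel-reduced basis generates a nearly Haar-random lattice. The first vector of such a basis is exponentially long. Finally, sampling lattice vectors from a law that does not depend on the basis is an idea of Gentry et al. [2008], and nearly orthogonal frames appear in the reduction of Ajtai [1996].

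## 2 Reducing Undetectable Label Inference to Subset-Sum Trapdoors

Following Aggarwal et al. [2021b], up to a rescaling of $g$, we call a loss *linearly-decomposable* if
$$f(\sigma,\theta)=h(\theta)+\frac1N\sum_{i=1}^N\sigma_i\,g(\theta_i),\qquad \sigma\in\{0,1\}^N,\tag{1}$$
where $g$ is invertible. This covers the binary Bregman losses. For cross-entropy, $g(x)=\ln\frac{1-x}{x}$, and for squared loss, $g(x)=1-2x$.

We identify $\theta$ with $z=(g(\theta_1),\dots,g(\theta_N))$. We assume that $h$, $g$ and $g^{-1}$ are efficiently computable, and that the small changes we make to $z$ stay in the range of $g$. The latter is automatic for cross-entropy. Throughout, $N$ is sufficiently large, running times of samplers are expected times, and $\mathrm{TV}$ denotes total variation distance.

**Definition 1 (Undetectability).** Let $\mathcal P$ be the law of an honest submission. An attack is *$\varepsilon$-undetectable* for $\mathcal P$ if the law of its submission is within total variation distance $\varepsilon$ of $\mathcal P$.

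An audit then rejects the attacker with probability at most $\varepsilon$ more than it rejects an honest modeler. Honest submissions must contain some randomness for this to be possible, since otherwise the curator knows exactly what to expect.

Our attacks rest on the following theorem. Set
$$d=N+1,\qquad \delta_N=\big(96\,d\sqrt{\ln d}\,\big)^{-d},$$
so that $\log_2(1/\delta_N)=N\log_2N+O(N\log\log N)$.

**Theorem 1.** *There is a polynomial-time sampler that outputs $u\in[0,1)^N$ and a key with the following properties.*

1. *The law of $u$ is within total variation distance $2^{-N}$ of uniform.*
2. *For every output of the sampler, every $\sigma\in\{0,1\}^N$ and every $|e|\le\delta_N$, the key recovers $\sigma$ from $\langle u,\sigma\rangle+e \bmod 1$ in polynomial time.*

Given an honest vector $z^\circ$ and a scale $\eta>0$, the attacker submits the unique $z$ with
$$z_i\in[z_i^\circ-\eta/2,\;z_i^\circ+\eta/2),\qquad z_i/\eta\equiv u_i\pmod 1.\tag{2}$$

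**Theorem 2.** *For every $z^\circ$ and $\eta>0$, the change $z-z^\circ$ in (2) is within total variation distance $2^{-N}$ of uniform on $[-\eta/2,\eta/2)^N$. With $\tau=\eta\delta_N/N$, the attacker recovers every labeling $\sigma$ in polynomial time from any $\ell$ satisfying $|\ell-f(\sigma,\theta)|\le\tau$.*

In the terminology of Aggarwal et al., $f$ is $2\tau$-codomain separable using every vector that we submit.

**Corollary 1.** *The attack is $(2^{-N}+\Delta)$-undetectable for $\mathcal P$, where $\Delta=\sup_{\|v\|_\infty\le\eta}\mathrm{TV}(\mathcal P,\mathcal P+v)$. In particular, let $\mathcal P$ be an arbitrary law convolved with spherical Gaussian noise of standard deviation at least $2^{-N}$. Then $\eta=2^{-3N}$ gives a $2^{1-N}$-undetectable attack with*
$$\log_2(1/\tau)=N\log_2N+O(N\log\log N).$$

The attacker needs one sample from $\mathcal P$ and no description of it. Both statements are proved in Appendix A.

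**Role of Arithmetic Precision.** We describe the algorithms in exact real arithmetic. Lemma 4 in Appendix B shows that polynomially many bits suffice.

## 3 Random Lattices and Polynomial-Time Label Inference

Vectors are rows, and $\omega_k$ is the volume of the unit ball in $\mathbb R^k$. A *Haar lattice* is drawn from the $\mathrm{SL}_k(\mathbb R)$-invariant probability measure $\mu_k$ on lattices of covolume 1. For a basis $B=(b_1,\dots,b_k)$ with Gram–Schmidt vectors $\tilde b_j$, we write $\|\tilde B\|=\max_j|\tilde b_j|$. A tuple of lattice vectors is *primitive* if it extends to a basis. The proofs for this section are in Appendix B.

### 3.1 Establishing a Short Basis

**Algorithm 1: $\mathrm{Haar}(k,V)$**

1. If $k=2$, draw $(x,y)$ with density proportional to $y^{-2}$ on $\{|x|\le\frac12,\ x^2+y^2\ge1,\ 0<y\le V\}$. Return a uniformly random rotation of the basis $(1,0)/\sqrt y,\ (x,y)/\sqrt y$.
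2. Otherwise, draw $v$ uniformly from the shell $S_k=\{v\in\mathbb R^k: k^3V\le\omega_k|v|^k\le(k^3+1)V\}$.
3. Map the output of $\mathrm{Haar}(k-1,V)$ isometrically into $v^\perp$ and scale it by $|v|^{-1/(k-1)}$. Call the result $c_1,\dots,c_{k-1}$.
4. Draw independent uniform $\alpha_j\in[0,1)$, and return $(v,\ c_1+\alpha_1v,\ \dots,\ c_{k-1}+\alpha_{k-1}v)$.

**Theorem 3.** *For $k\ge3$ and $V\ge2$, the lattice generated by the output $B$ of $\mathrm{Haar}(k,V)$ is within total variation distance $k/\sqrt V$ of $\mu_k$. Moreover, we always have*
$$\|\tilde B\|\le\big((k^3+1)V/\omega_k\big)^{1/k}.$$

This bound is asymptotically optimal. For any basis, $\|\tilde B\|$ is at least the length $\lambda_1$ of a shortest nonzero lattice vector. By Siegel's formula, a Haar lattice has $\lambda_1\ge(\varepsilon/\omega_k)^{1/k}$ with probability at least $1-\varepsilon$. Taking $V=k^2/\varepsilon^2$ with $\log(1/\varepsilon)=o(k)$ therefore gives distance $\varepsilon$ from $\mu_k$, and $\|\tilde B\|\le(1+o(1))\lambda_1$ with probability at least $1-2\varepsilon$.

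### 3.2 Establishing the Trapdoor

Let $s=8\sqrt{d\ln d}$ and $\rho=8s\sqrt d$. For $v\in\mathbb R^d$, define the probability density
$$\psi_v(y)=s^{-d}\exp(-\pi|y-v|^2/s^2).$$
Let $\mathbf e_i$ denote the standard unit vectors.

**Algorithm 2: $\mathrm{KeyGen}(N)$**

1. Let $B\leftarrow\mathrm{Haar}(d,8^d)$, and let $L$ be the lattice it generates.
2. Independently for $i=1,\dots,N$, draw $y_i\in L$ with probability proportional to $\psi_{\rho\mathbf e_i}(y_i)$. Let $Y$ be the matrix with rows $y_i$, and let $W=Y-\rho\,[I_N\mid 0]$.
3. Restart unless $Y$ is primitive and $\|W\|_{\rm op}\le\rho/2$.
4. Complete $Y$ to a positively oriented basis $(y_1,\dots,y_N,y_0)$ of $L$, choosing $y_0=uY+c$ with $c\perp y_1,\dots,y_N$ and $u\in[0,1)^N$.
5. Return $u$ and the key $(B,Y,y_0)$.

To decode, we regard the labels and the noise as one short vector $x\in\mathbb R^d$. The score reveals $\langle y,x\rangle \bmod 1$ for every $y\in L$, and the basis $B$ is short enough to remove the ambiguity. The vector $u$ is nearly uniform because the law of $Y$ depends on $L$ but not on $B$.

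**Multi-Query Attacks in Fixed Precision.** The Chinese remainder theorem lets us spread one trapdoor over several queries. Suppose that $z$ must lie on a grid $\gamma\mathbb Z^N$, as it does when fixed-point logits are scored by sigmoid cross-entropy.

**Theorem 4.** *Let $\phi$ be an integer with $2\log_2N\le\phi\le N$, and let*
$$m=\Big\lceil\frac{\log_2(N/\delta_N)}{\phi-1}\Big\rceil=(1+o(1))\frac{N\log_2N}{\phi}.$$
*Fix distinct primes $p_1,\dots,p_m\in(2^{\phi-1},2^\phi)$. Given any $m$ honest grid vectors, an attacker can add $\gamma v^{(j)}$ to the $j$th one so that the following hold.*

1. *The vectors $v^{(j)}$ are jointly within total variation distance $2^{-N}$ of independent uniform elements of $\{0,\dots,p_j-1\}^N$.*
2. *Every labeling is recovered in polynomial time from the $m$ scores, if each has error less than $\gamma/(2N)$.*

For example, take $\phi=\lceil\log_2^2N\rceil$ and $\gamma=2^{-2\phi}$. Suppose honest logits carry independent Gaussian noise of standard deviation $1/N$ before being rounded to the grid. As in Corollary 1, the attack is $N^{-\omega(1)}$-undetectable. It uses $(1+o(1))N/\log_2N$ queries, with $O(\log^2N)$ bits of precision in the predictions and scores.

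## 4 Multiclass Cross-Entropy and Submitted Models

**Multiclass Cross-Entropy.** With $K$ classes and logits $\theta_{i,k}$, the softmax cross-entropy equals
$$\frac1N\sum_i\ln\sum_k e^{\theta_{i,k}}+\frac1N\sum_{i,k}[\sigma_i=k]\,(-\theta_{i,k}).$$
The attacker knows the first term, and the second is linear in $NK$ binary unknowns. Applying (2) to $z=-\theta$ gives Theorem 2 in dimension $NK$, with $\tau=\eta\delta_{NK}/N$.

**Submitted Models.** Suppose now that the test features are public and that the curator inspects all the weights of a binary classifier scored by sigmoid cross-entropy. Write its test logits as $w\Phi$. Here $w$ is the last layer, and the $N$ columns of $\Phi$ are computed by the earlier layers.

**Corollary 2.** *Suppose that $\Phi$ always has rank $N$ and least singular value at least $\lambda$, and that honest training ends by adding independent $\mathcal N(0,\varsigma^2I)$ noise to $w$. Then the attack of Theorem 2 can be carried out by changing only $w$. The entire model is within total variation distance $2^{-N}+\eta\sqrt N/(\lambda\varsigma)$ of an honest model.*

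If $\lambda,\varsigma\ge2^{-O(N)}$, this again needs only $(1+o(1))N\log_2N$ bits. The proof is in Appendix C.

## 5 A Matching Bound for Rounding Decoders

**Definition 2 (Roundability).** A vector $z$ is *$\delta$-roundable* if there are $t,t_0\in\mathbb R$ and a nonzero $k\in\mathbb Z^N$ such that
$$\big\lfloor t(\langle z,\sigma\rangle+e)+t_0\big\rfloor=\langle k,\sigma\rangle\qquad\text{for all }\sigma\in\{0,1\}^N,\ |e|\le\delta.$$

This asks only that rounding produce one nontrivial linear equation in the labels. The powers-of-two construction of Aggarwal et al. and the Merkle–Hellman trapdoor both work this way. Our vectors are $N\tau$-roundable whenever $\|z\|_\infty\ge\eta/2$. We prove this and the next theorem in Appendix D.

**Theorem 5.** *Let $\mathcal P$ be supported on $[-R,R]^N$ with density at most $A^N$, and let $0<\delta\le R$. Then*
$$\Pr_{z\sim\mathcal P}[z\text{ is }\delta\text{-roundable}]\le\frac{2NR\,(16AR)^N}{\delta\,N!}.$$
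*Hence, for fixed $A$ and $R$, a $\frac14$-undetectable attack whose submission is $N\tau$-roundable with probability at least $\frac12$ has $\log_2(1/\tau)\ge N\log_2N-O(N)$.*

**Concluding Remarks.** Efficient label inference does not require a recognizable query, and hiding the query costs at most a logarithmic factor in precision over the information-theoretic minimum. Theorem 5 shows that this factor is necessary for rounding decoders. It does not cover arbitrary efficient decoders, decoders that may fail on some labelings, or attacks that only fool efficient auditors. We leave open whether $O(N)$ bits suffice in any of these settings.

## References

- A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan, N. Teissier (2021a). Label inference attacks from log-loss scores. ICML.
- A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan, N. Teissier (2021b). Reconstructing test labels from noisy loss functions. arXiv:2107.03022.
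- M. Ajtai (1996). Generating hard instances of lattice problems. STOC.
- M. Ajtai (1999). Generating hard instances of the short basis problem. ICALP.
- J. Alwen, C. Peikert (2009). Generating shorter bases for hard random lattices. STACS.
- L. Babai (1986). On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica.
- A. Bogdanov, A. Rosen, N. Vafa (2026). Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé (2013). Classical hardness of learning with errors. STOC.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. TCC.
- A. Frieze (1986). On the Lagarias–Odlyzko algorithm for the subset sum problem. SIAM J. Comput.
- D. Gamarnik, I. Zadik (2018). High dimensional linear regression using lattice basis reduction. arXiv:1803.06716.
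- C. Gentry, C. Peikert, V. Vaikuntanathan (2008). Trapdoors for hard lattices and new cryptographic constructions. STOC.
- S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir (2022). Planting undetectable backdoors in machine learning models. FOCS.
- A. Joux, K. Węgrzycki (2024). Improving Lagarias–Odlyzko algorithm for average-case subset sum. arXiv:2408.16108.
- S. Kim, A. Venkatesh (2016). The behavior of random reduced bases. arXiv:1608.00767.
- J. Lagarias, A. Odlyzko (1985). Solving low-density subset sum problems. J. ACM.
- V. Lyubashevsky, A. Palacio, G. Segev (2010). Public-key cryptographic primitives provably as secure as subset sum. TCC.
- R. Merkle, M. Hellman (1978). Hiding information and signatures in trapdoor knapsacks. IEEE Trans. Inf. Theory.
- D. Micciancio, C. Peikert (2012). Trapdoors for lattices: simpler, tighter, faster, smaller. Eurocrypt.
- C. A. Rogers (1955). Mean values over the space of lattices. Acta Math.
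- C. L. Siegel (1945). A mean value theorem in geometry of numbers. Ann. of Math.
- J. Whitehill (2018). Climbing the Kaggle leaderboard by exploiting the log-loss oracle. AAAI Workshops.

## A Missing Details from Section 2

Theorem 1 is proved in Appendix B. Here we derive its consequences.

**Proof of Theorem 2.** For fixed $z^\circ$, the vector $(z-z^\circ)/\eta$ is the representative of $u-z^\circ/\eta$ in $[-\frac12,\frac12)^N$. Translation preserves the uniform measure on the torus, which gives the first claim. By (1) and (2),
$$N(\ell-h(\theta))/\eta\equiv\langle u,\sigma\rangle+e\pmod1,\qquad |e|\le N\tau/\eta=\delta_N.$$
Theorem 1 now recovers $\sigma$. ∎

**Proof of Corollary 1.** By Theorem 2, the law of $z$ is within $2^{-N}$ of the law of $z^\circ+v$, where $v$ is uniform on the cube and independent of $z^\circ$. This law is a mixture of translates of $\mathcal P$, each within $\Delta$ of $\mathcal P$.

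Translating $\mathcal N(0,\varsigma^2I)$ by $v$ changes it by at most $|v|/\varsigma$ in total variation, and convolution does not increase this distance. So in the Gaussian case, $\Delta\le\eta\sqrt N/\varsigma\le\sqrt N\,2^{-2N}\le2^{-N}$. ∎

## B Missing Details from Section 3

### B.1 Tools

We use the following known results. The first two are due to Siegel [1945] and Rogers [1955], and the third follows from the uniqueness of $\mu_k$.

**(F1)** Let $L\sim\mu_k$, let $1\le j<k$, and let $F\ge0$ be measurable on $(\mathbb R^k)^j$. The expected sum of $F$ over linearly independent $j$-tuples in $L$ is $\int F$. The expected sum over primitive $j$-tuples is $\int F/(\zeta(k)\cdots\zeta(k-j+1))$.

**(F2)** For $k\ge3$, the number of primitive vectors of $L\sim\mu_k$ in a bounded symmetric Borel set of volume $V$ has variance $2V/\zeta(k)$.

**(F3)** If $L\sim\mu_k$, then its dual $L^*$ also has law $\mu_k$.

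**(F4)** [Brakerski et al., 2013, Lemma 2.3] Given a basis $B$ of $L\subset\mathbb R^d$, a center $v$, and $s\ge\|\tilde B\|\sqrt{\ln(2d+4)/\pi}$, one can sample exactly, in polynomial time, from the law on $L$ proportional to $\psi_v$.

We also need the standard unfolding argument behind (F1). Let $\nu_{k,j}$ be the measure on pairs $(L,Y)$ given by $\mu_k$ on $L$ and counting measure on the primitive $j$-tuples $Y$ of $L$. Write $\operatorname{vol}Y=\sqrt{\det YY^\top}$.

**Lemma 1.** *Let $1\le j<k$. Under $\nu_{k,j}$, the conditional law of $L$ given $Y$ is as follows. Take a Haar lattice in $Y^\perp$, scaled to covolume $1/\operatorname{vol}Y$, and any basis $c_1,\dots,c_{k-j}$ of it. Then $L$ is generated by $Y$ and the vectors $c_i+u_iY$, where the $u_i\in[0,1)^j$ are independent and uniform.*

*Proof.* Let $G=\mathrm{SL}_k(\mathbb R)$ and $\Gamma=\mathrm{SL}_k(\mathbb Z)$. Let $H\subset G$ consist of the matrices
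$$\begin{pmatrix}I_j&0\\ T&C\end{pmatrix},\qquad C\in\mathrm{SL}_{k-j}(\mathbb R).$$
Since $j<k$, the group $\Gamma$ acts transitively on the primitive $j$-tuples of $\mathbb Z^k$, and the standard tuple has stabilizer $\Gamma\cap H$. Send $M\in G$ to the pair consisting of $\mathbb Z^kM$ and the first $j$ rows of $M$. This identifies $\nu_{k,j}$ with an invariant measure on $(\Gamma\cap H)\backslash G$.

The fiber over $Y$ is $(\Gamma\cap H)\backslash HM$, where $M$ has first rows $Y$ and remaining rows orthogonal to $Y$. The group $H$ is unimodular with Haar measure $dT\,dC$, so by the quotient integral formula this is the measure on the fiber. A fundamental domain is given by $T\in[0,1)^{(k-j)\times j}$ and $C$ in a fundamental domain for $\mathrm{SL}_{k-j}(\mathbb Z)$. This is the stated law for one choice of basis. Changing the basis multiplies $T$ by a unimodular integer matrix, which preserves the uniform law modulo 1. ∎

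### B.2 The Lattice Sampler

**Proof of Theorem 3.** *Distribution.* Without the restriction $y\le V$, Step 1 is the usual parametrization of $\mu_2$ by the modular fundamental domain, with density $3/(\pi y^2)$. The restriction removes mass $3/(\pi V)\le V^{-1/2}$.

Now let $k\ge3$, and suppose first that the recursive call returns an exactly Haar lattice. By (F1) and Lemma 1, the pair $(L,v)$ has law $\nu_{k,1}$, restricted to $v\in S_k$ and normalized. Thus $L$ has density $n(L)/\mathbb En$ with respect to $\mu_k$, where $n(L)$ counts the primitive vectors of $L$ in $S_k$. The shell has volume $V$, so (F1) and (F2) bound the distance from $\mu_k$ by
$$\frac12\,\mathbb E\Big|\frac{n}{\mathbb En}-1\Big|\le\frac12\sqrt{\frac{2\zeta(k)}V}\le V^{-1/2}.$$
The law of $L$ depends on the recursive output only through the lattice it generates. The errors therefore add, to a total of at most $k/\sqrt V$.

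*Length.* Put $D_2=V$, and $D_k=(k^3+1)V/\omega_k$ for $k\ge3$. We show by induction that $\|\tilde B\|^k\le D_k$. For $k=2$, the Gram–Schmidt norms are $y^{-1/2}$ and $y^{1/2}$ with $\sqrt3/2\le y\le V$, so the bound holds. For $k\ge3$, we have
$$D_{k-1}\le k^3V/\omega_k\le|v|^k.\tag{3}$$
For $k=3$, the first inequality says that $\omega_3\le27$. For larger $k$, it says that $\omega_k/\omega_{k-1}\le k^3/((k-1)^3+1)$. This holds because the left side is $3\pi/8$ for $k=4$, is $16/15$ for $k=5$, and is less than 1 for $k\ge6$.

The Gram–Schmidt vectors of the output are $v$ followed by those of $c_1,\dots,c_{k-1}$. By induction and (3), the latter have length at most $(D_{k-1}/|v|)^{1/(k-1)}\le|v|$. Hence $\|\tilde B\|=|v|\le D_k^{1/k}$. ∎

### B.3 The Trapdoor

The unit ball contains a cube of side $2/\sqrt d$, so $\omega_d^{-1/d}\le\sqrt d/2$. Also $d^3+1\le2^d$ for $d\ge10$. By Theorem 3, the basis in Algorithm 2 satisfies $\|\tilde B\|\le8\sqrt d$, so (F4) implements Step 2.

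Write $Y=UB$ with $U$ an integer matrix. Then $Y$ is primitive exactly when the maximal minors of $U$ have greatest common divisor 1. In that case, the extended Euclidean algorithm supplies a completing vector, and subtracting an integer combination of the $y_i$ puts $u$ in $[0,1)^N$. Each trial therefore takes polynomial time, and Theorem 1 follows from the next two lemmas.

**Lemma 2 (Decoding).** *For every output of Algorithm 2, the key recovers $\sigma$ in polynomial time from any $r\equiv\langle u,\sigma\rangle+e \pmod 1$ with $|e|\le\delta_N$.*

*Proof.* Define $x\in\mathbb R^d$ by $\langle y_i,x\rangle=\sigma_i$ for $1\le i\le N$ and $\langle c,x\rangle=e$. By Step 3, the singular values of $Y$ lie in $[\rho/2,3\rho/2]$. So the component of $x$ in the row space of $Y$ has length at most $2\sqrt N/\rho\le1/(4s)$.

Since $L$ has covolume 1, we have $|c|=1/\operatorname{vol}Y$. Also $3\rho/2=96d\sqrt{\ln d}$. So the component of $x$ along $c$ has length
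$$|e|\operatorname{vol}Y\le\delta_N(3\rho/2)^N=\frac1{12s\sqrt d}.$$
It follows that $|x|<1/(2s)$, and hence $|\langle\tilde b_j,x\rangle|<\frac12$ for all $j$.

We now apply the nearest-plane method [Babai, 1986] in dual form. Write $b_j=m_jy_0+q_jY$ with $m_j\in\mathbb Z$ and $q_j\in\mathbb Z^N$. Since $\langle y_0,x\rangle\equiv r$ and the $\sigma_i$ are integers, $\langle b_j,x\rangle\equiv m_jr \pmod 1$. Writing $b_j=\tilde b_j+\sum_{l<j}\alpha_{jl}\tilde b_l$, we obtain
$$\langle\tilde b_j,x\rangle\equiv m_jr-\sum_{l<j}\alpha_{jl}\langle\tilde b_l,x\rangle\pmod1.$$
The left side lies in $(-\frac12,\frac12)$, so these congruences determine it for $j=1,\dots,d$ in turn. This gives $x$, and then $\sigma_i=\langle y_i,x\rangle$. ∎

**Lemma 3 (Uniformity).** *Each trial of Algorithm 2 is accepted with probability at least $1/3$. The output $u$ is within total variation distance $O(d\,8^{-d/2})\le2^{-N}$ of uniform.*

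*Proof.* Let $Q_0$ be the law of $(L,Y)$ after Step 2, and let $Q_1$ be its law when $L$ is exactly Haar. The conditional law of $Y$ depends only on $L$, so Theorem 3 gives $\mathrm{TV}(Q_0,Q_1)\le d\,8^{-d/2}$.

Write $\psi_v(L)=\sum_{y\in L}\psi_v(y)$. With respect to $\mu_d$ and counting measure on $L^N$, the law $Q_1$ has density
$$\prod_{i=1}^N\frac{\psi_{\rho\mathbf e_i}(y_i)}{\psi_{\rho\mathbf e_i}(L)}.$$
Let $Q_2$ have density $\prod_i\psi_{\rho\mathbf e_i}(y_i)$ on linearly independent tuples, and zero elsewhere. By (F1), $Q_2$ is a probability measure, and
$$Q_2(Y\text{ is primitive})=\frac1{\zeta(2)\cdots\zeta(d)}>0.4.$$
The density of $Q_2$ is a function of $Y$ alone. So Lemma 1 with $j=N$ shows that $u$ is exactly uniform under $Q_2$ conditioned on primitivity. It remains to compare $Q_1$ with $Q_2$ and to control the norm test.

*The normalizing sums.* Let $\xi(L)=\sum_{w\in L^*\setminus\{0\}}e^{-\pi s^2|w|^2}$. By (F1) and (F3), $\mathbb E\xi=s^{-d}$. Put $\kappa=s^{-d/2}$, and call $L$ *good* if $\xi(L)\le\kappa$. By Markov's inequality, a Haar lattice is good with probability at least $1-\kappa$. For good $L$, Poisson summation gives
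$$|\psi_v(L)-1|\le\kappa\qquad\text{for every }v\in\mathbb R^d.\tag{4}$$

*The norm test.* Fix a good $L$. Completing the square and using (4), we get, for every $t\in\mathbb R^d$,
$$\mathbb E\,e^{2\pi\langle t,\,y_i-\rho\mathbf e_i\rangle}=e^{\pi s^2|t|^2}\,\frac{\psi_{\rho\mathbf e_i+s^2t}(L)}{\psi_{\rho\mathbf e_i}(L)}\le\frac{1+\kappa}{1-\kappa}\,e^{\pi s^2|t|^2}.$$
The rows of $W$ are independent, and $\big(\frac{1+\kappa}{1-\kappa}\big)^N\le2$. For unit vectors $p\in\mathbb R^N$ and $q\in\mathbb R^d$, the Chernoff bound therefore gives
$$\Pr[\,pWq^\top>a\,]\le2e^{-\pi a^2/s^2}\qquad(a>0).$$
Take $\frac14$-nets of the two unit spheres, each of size at most $9^d$. The operator norm is at most twice the maximum of $pWq^\top$ over these nets. With $a=\rho/4=2s\sqrt d$, we obtain
$$\Pr[\,\|W\|_{\rm op}>\rho/2\,]\le2\cdot81^d\,e^{-4\pi d}\le2e^{-8d}.\tag{5}$$

*The comparison.* Let $E$ be the event that $L$ is good and $\|W\|_{\rm op}\le\rho/2$. Then $Q_1(E)\ge1-\kappa-2e^{-8d}$. On $E$, the rows of $Y$ are linearly independent, so (4) shows that the density of $Q_2$ is at least $1-N\kappa$ times that of $Q_1$. Both are probability measures, and hence
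$$\mathrm{TV}(Q_1,Q_2)\le d\kappa+2e^{-8d}.$$

Thus $Q_0$ is within $O(d\,8^{-d/2})$ of $Q_2$, and the norm test fails with probability $O(d\,8^{-d/2})$ under either law. The acceptance probability is at least $0.4-o(1)$. Conditioning on acceptance therefore increases the distance by at most a constant factor. ∎

**Lemma 4 (Finite precision).** *For every polynomial $P_0$, a Turing machine can run Algorithm 2 in expected polynomial time with the following guarantee. Its rational output satisfies Lemma 2. Except with probability $2^{-N}$, this output is within $2^{-P_0(N)}$, modulo 1 in each coordinate, of a coupled exactly uniform vector.*

*Proof.* The Gram–Schmidt norms of $B$ are at most $8\sqrt d$ and have product 1, and its Gram–Schmidt coefficients lie in $[-1,1]$. Hence $B$ and $B^{-1}$ have norm $2^{O(d\log d)}$.

Let $P$ be a sufficiently large polynomial in $d$. Algorithm 1 uses only elementary functions of polynomially many uniform and Gaussian variables. We can therefore compute a rational basis $B'=B(I+Z)$ with $\|Z\|_{\rm op}\le2^{-P}$, and run the remaining steps on $B'$, with $s$ and $\rho$ rounded to the same accuracy. The inequalities in Lemma 2 hold with a constant factor to spare, so decoding remains valid.

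Fix a good $L$. If $a\in\mathbb Z^d$ satisfies $|aB-\rho\mathbf e_i|\le d^2$, its Gaussian weights in the two runs agree up to a factor $1\pm2^{-P/2}$. All other $a$ have total weight at most $e^{-d^2}$ in either run. This follows by comparison with the Gaussian of parameter $2s$, for which (4) also holds. So we can couple the runs to have the same integer matrix $U$, except with probability $O(d\,8^{-d/2})$.

The bound (5) remains valid with $0.499\rho$ in place of $\rho/2$, so both runs pass the norm test except with probability of the same order. For a common $U$, the two values of $u$ are least-squares coefficients with respect to well-conditioned matrices, and they differ by at most $2^{-P/2}$ modulo 1. Lemma 3 completes the proof. ∎

### B.4 Multiple Queries

**Proof of Theorem 4.** For large $N$ we have $m\le N$. By the prime number theorem, the interval $(2^{\phi-1},2^\phi)$ contains $\Omega(2^\phi/\phi)>N$ primes, so the $p_j$ exist and can be found by random sampling.

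Let $M=p_1\cdots p_m\ge N/\delta_N$. Take $u$ from Theorem 1 and put $a_i=\lfloor Mu_i\rfloor$. If the $j$th honest vector is $\gamma n^{(j)}$, set
$$v^{(j)}=(a-n^{(j)})\bmod p_j.$$
When $u$ is uniform, $a$ is uniform on $\mathbb Z_M^N$, and its residues modulo the $p_j$ are independent and uniform. This proves the first claim.

For the second, rounding $N(\ell_j-h(\theta^{(j)}))/\gamma$ to the nearest integer gives $\langle n^{(j)}+v^{(j)},\sigma\rangle$ exactly. This is congruent to $\langle a,\sigma\rangle$ modulo $p_j$, so the Chinese remainder theorem gives $\langle a,\sigma\rangle\bmod M$. Finally, $|\langle a,\sigma\rangle/M-\langle u,\sigma\rangle|\le N/M\le\delta_N$, and Theorem 1 recovers $\sigma$. ∎

## C Missing Details from Section 4

**Proof of Corollary 2.** Train an honest model, and let $v$ be the change in its logits prescribed by (2). Replace $w$ by $w+v\Phi^+$, where $\Phi^+$ is the pseudoinverse. Since $\Phi^+\Phi=I_N$, the logits change by exactly $v$.

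Conditionally on the honest model, $v$ is within $2^{-N}$ of uniform on a fixed cube. At this cost in total variation, we may take $v$ to be independent of the model. Now condition on $v$ and on everything except the final Gaussian noise. The attack translates this noise by a fixed vector of length at most $\eta\sqrt N/\lambda$, which changes its law by at most $\eta\sqrt N/(\lambda\varsigma)$. ∎

## D Missing Details from Section 5

**Roundability of Our Vectors.** Write $z/\eta=u+n$ with $n\in\mathbb Z^N$. In the notation of Lemma 2, put $t=m_1/\eta$ and $k=m_1n-q_1$. For $|e|\le N\tau$, let $x$ be the vector of that lemma for the noise $e/\eta$. Then
$$t(\langle z,\sigma\rangle+e)=\langle k,\sigma\rangle+\langle b_1,x\rangle,\qquad|\langle b_1,x\rangle|<\tfrac12.$$
So Definition 2 holds with $t_0=\frac12$, provided that $k\ne0$.

Every nonzero integer combination of the rows of $Y$ has length at least $\rho/2>|b_1|$, so $m_1\ne0$. If $k=0$, then taking $\sigma=\mathbf e_i$ and $e=0$ gives $|z_i|<\eta/2$ for every $i$. ∎

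**Proof of Theorem 5.** We first treat the case where $R=1$ and $z$ is uniform on $[-1,1]^N$. If $z$ is $\delta$-roundable, then $\langle tz-k,\sigma\rangle+te+t_0\in[0,1)$ for all admissible $\sigma$ and $e$. Comparing the largest and smallest values gives
$$\|tz-k\|_1+2|t|\delta<1.\tag{6}$$
Since $k\ne0$, we have $t\neq0$. Changing the signs of $t$ and $k$ in (6) if necessary, we may assume that $t>0$.

*Case $t\le\frac12$.* Each nonzero coordinate of $k$ contributes at least $\frac12$ to (6), so there is exactly one, say $k_i$. Then
$$1-t|z_i|+t\sum_{j\ne i}|z_j|<1,$$
which forces $\sum_{j\ne i}|z_j|<1$. The probability that this holds for some $i$ is at most $N/(N-1)!$.

*Case $\frac12<t<\frac1{2\delta}$.* Round $t$ up to a multiple $t'$ of $1/N$. Then $\|t'z-k\|_1<2$, and there are at most $N/\delta$ possible values of $t'$. For each value, the coordinates of $t'z\bmod1$ are independent, with densities at most $(2t'+1)/(2t')\le2$. The $\ell_1$-ball of radius 2 has volume $4^N/N!$. So this case has probability at most $N8^N/(\delta N!)$.

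The two cases together have probability at most $2N8^N/(\delta N!)$. For general $\mathcal P$, rescaling replaces $\delta$ by $\delta/R$, and the density of $\mathcal P$ is at most $(2AR)^N$ times the uniform density. This proves the probability bound.

Under the hypothesis of the second claim, an honest vector is $N\tau$-roundable with probability at least $\frac14$. Roundability is preserved when $\delta$ decreases, so the bound at $\delta=R$ excludes $N\tau>R$ for large $N$. The bound at $\delta=N\tau$ then gives $\tau\le8R(16AR)^N/N!$, and Stirling's formula completes the proof. ∎
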